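# Sharp Mixing Conditions for Gamma Kernel Density Estimation with Positive Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Bouezmarni and Rombouts (2006) state that the gamma kernel estimator keeps its i.i.d. mean integrated squared error when the mixing coefficients satisfy $\alpha(k)=O(k^{-\beta})$ with $\beta>3/2$, and the differences $g_k$ between the bivariate densities and the product of the marginals are uniformly Lipschitz. For marginal densities with $\int x^2f''^2<\infty$, we show that the exact condition on the mixing rate is $o(k^{-6/5})$. More generally, if the $g_k$ have uniform Hölder smoothness $s\ge0$, the rate $o(k^{-\beta_s})$ suffices, where
$$\beta_s=\min\Big\{\frac{4+2s}{3+2s},\ \frac{14+4s}{10+5s}\Big\}.$$
For $s>4$ this allows mixing coefficients that are not summable. For $s\ne4$ the rate is also necessary if the expansion is to hold for all such processes. The counterexamples can have any sufficiently smooth marginal density that is positive at the origin ($s<4$) or has a heavy enough tail ($s>4$). For $s\ge1$, $s\neq4$, we find the best worst-case rate of the estimator under slower polynomial mixing. With no assumption on the bivariate laws, the exact condition is $\sum_k\alpha(k)^{1/2}<\infty$, and ties add an explicit term to the variance.

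**Key words:** Gamma kernel, Mean integrated squared error, Strong mixing, Sharp conditions, Long memory.

## 1 Introduction

Durations between trades and realized volatilities are positive, often concentrated near zero, and persistent. The first two features make a symmetric kernel a poor tool for estimating their marginal density, since it is biased at the origin. Remedies include reflection, see Schuster (1985), local linear fitting, see Lejeune and Sarda (1992) and Jones (1993), and the gamma kernel of Chen (2000). The third feature raises the question of how much dependence such an estimator can bear before its error differs from that under independence.

For the gamma kernel, the reference result is Theorem 1 of Bouezmarni and Rombouts (2006), a paper published in revised form in 2010. It gives the i.i.d. expansion of the mean integrated squared error (MISE) under a Lipschitz condition on the bivariate densities and a polynomial mixing exponent above $3/2$. The argument rests on a pointwise covariance bound of Bosq (1996). Later work has mainly enlarged the class of estimators. Markovich (2014) considers multivariate densities and their derivatives. Daayeb, Khardani and Ouimet (2025) obtain the pointwise mean squared error of Dirichlet kernels when the $g_k$ are bounded in $L^p$ and the exponent exceeds $2(p-1)/(p-2)$. Belzile, Genest, Ouimet and Richards (2025) give related results for Wishart kernels. We know of no earlier result that lowers the exponent $3/2$ for the gamma kernel MISE or proves a converse.

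More is known for kernels of fixed width. Summable mixing coefficients give an integrated variance of the i.i.d. order, see Rio (2017, Chapter 1), and Viennet (1997) under absolute regularity. Hall and Hart (1990) show that the i.i.d. rate can survive long memory in linear processes. These results do not cover the gamma kernel, which narrows towards the origin. For independent data, the large variance near the boundary is known to spoil the optimality of asymmetric kernels under $L^p$ loss with large $p$, see Bertin and Klutchnikoff (2011) and Ouimet (2026).

Our aim is to find the exact mixing condition for the MISE expansion. We assume throughout that $\int x^2f''^2<\infty$. Under the Lipschitz condition, the exponent $3/2$ can be replaced by $6/5$ and by nothing smaller. This is one case of a trade-off between the mixing rate and the smoothness $s$ of the bivariate densities. The critical exponent falls from $4/3$ for bounded densities towards $4/5$ for very smooth ones. We prove that it is sharp for every $s$, and that our condition on the mixing rate is necessary and sufficient for every $s\neq4$. The upper bounds come from treating the whole kernel as a Hilbert space valued variable and applying a covariance inequality of Dehling and Philipp (1982), after smoothing the bivariate density at a suitable scale. The lower bounds use processes with rare long episodes, in the spirit of the infinite-server model in Cox (1984).

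Section 2 recalls the estimator. Section 3 gives the expansions, and Section 4 shows that their conditions are sharp. Section 5 contains closing remarks. All proofs are in the Appendix.

## 2 Gamma kernel estimator

Let $(X_i)_{i\in\mathbb Z}$ be strictly stationary with values in $(0,\infty)$ and marginal density $f$. The estimator of Chen (2000), in the version used by Bouezmarni and Rombouts, is
$$\hat f(x)=\frac1n\sum_{i=1}^nK_{x,b}(X_i),\qquad K_{x,b}(t)=\frac{t^{\rho-1}e^{-t/b}}{b^\rho\,\Gamma(\rho)},\qquad 
\rho=\begin{cases}x/b,&x\ge2b,\\ \frac14(x/b)^2+1,&0\le x<2b.\end{cases}$$
A bandwidth sequence is any deterministic sequence $b=b_n>0$ tending to zero. We write
$$\mathrm{MISE}=E\int_0^\infty(\hat f(x)-f(x))^2dx,\qquad A_n(b)=Bb^2+Vn^{-1}b^{-1/2},$$
where
$$B=\frac14\int_0^\infty x^2f''(x)^2dx,\qquad V=\frac1{2\sqrt\pi}\int_0^\infty x^{-1/2}f(x)\,dx.$$
The function $A_n(b)$ is the leading term of the MISE for independent data. Its minimizer and minimum are
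$$b^*=\Big(\frac V{4B}\Big)^{2/5}n^{-2/5},\qquad A_n(b^*)=Rn^{-4/5},\qquad R=\frac5{4^{4/5}}V^{4/5}B^{1/5}.$$

## 3 Convergence properties

The mixing coefficient $\alpha(k)$ is the supremum of $|P(F\cap F')-P(F)P(F')|$ over $F\in\sigma(X_i,i\le0)$ and $F'\in\sigma(X_i,i\ge k)$. When $(X_0,X_k)$ has a density $f_k$, we put $g_k(t,u)=f_k(t,u)-f(t)f(u)$.

For $s>0$, let $m$ be the largest integer strictly below $s$, and let $m=0$ for $s=0$. For a function $h$ on $(0,\infty)$ or $(0,\infty)^2$, define
$$[h]_s=\max_{D}\ \sup_{\xi\ne\xi'}\frac{|Dh(\xi)-Dh(\xi')|}{\|\xi-\xi'\|^{s-m}},$$
where $D$ runs over the partial derivatives of order $m$. Let $\|h\|_{(s)}$ be $[h]_s$ plus the supremum norms of all derivatives of orders $0,\dots,m$.

**Condition 1. (condition on $f$)**
The derivative $f'$ is locally absolutely continuous on $(0,\infty)$, and $B<\infty$.

This implies that $f$ is bounded, that $f(0)=\lim_{x\downarrow0}f(x)$ exists, that $B>0$ and that $V<\infty$; see Lemma 4.

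**Condition 2($s$). (condition on $g$)**
The densities $f_k$ exist for all $k\ge1$, and $\sup_k[g_k]_s<\infty$.

Condition 2(1) is the Lipschitz condition of Bouezmarni and Rombouts. Since $g_k$ is integrable, Condition 2(0) says that the $g_k$ are uniformly bounded. Set
$$\theta=\frac{2+s}{3+s},\qquad
\beta_s=\begin{cases}\dfrac{4+2s}{3+2s},&0\le s\le1,\\[2mm] \dfrac{14+4s}{10+5s},&s\ge1.\end{cases}$$

Our main theorem bounds the effect of dependence at any mixing rate and deduces the expansion.

**Theorem 1. (mean integrated squared error)**
*Assume Conditions 1 and 2($s$) for some $s\ge0$. There is a constant $C$ such that, for every bandwidth sequence,*
$$|\mathrm{MISE}-A_n(b)|\le o(A_n(b))+\frac Cn\sum_{k=1}^{n-1}\min\big\{\alpha(k)b^{-1},\ \alpha(k)^\theta b^{\theta-1}\big\}.\tag{1}$$
*If $\alpha(k)=o(k^{-\beta_s})$, then for every bandwidth sequence*
$$\mathrm{MISE}=Bb^2+Vn^{-1}b^{-1/2}+o(b^2)+o(n^{-1}b^{-1/2}).\tag{2}$$
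*In particular, $n^{4/5}\mathrm{MISE}\to R$ for $b=b^*$. If only $\alpha(k)=O(k^{-\beta_s})$, then $\mathrm{MISE}=O(A_n(b))$.*

Some values of the exponent are as follows.

| $s$ | 0 | 1 | 2 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $\beta_s$ | $4/3$ | $6/5$ | $11/10$ | $1$ | $\to4/5$ |

The case $s=0$ already weakens both dependence assumptions of Bouezmarni and Rombouts, since boundedness replaces the Lipschitz condition and $4/3$ replaces $3/2$. For $s>4$, the mixing coefficients need not be summable.

Condition 2 excludes series that repeat their values, such as stale quotes. The next theorem needs no bivariate densities.

**Theorem 2. (mean integrated squared error without a condition on $g$)**
*Assume Condition 1 and $\sum_k\alpha(k)^{1/2}<\infty$. Then*
$$V_*=V+\frac1{\sqrt\pi}\sum_{k\ge1}E\big[X_0^{-1/2}\mathbf 1\{X_0=X_k\}\big]$$
*is finite, and for every bandwidth sequence*
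$$\mathrm{MISE}=(Bb^2+V_*n^{-1}b^{-1/2})(1+o(1)).$$

Under these assumptions, therefore, (2) holds for all bandwidth sequences exactly when $P(X_0=X_k)=0$ for all $k\geq1$. The inflation of the variance by repeated values was noticed by Sköld and Roberts (2003), for ordinary kernels applied to Metropolis–Hastings chains.

## 4 Sharpness of the mixing conditions

A *mixing rate* is a nonincreasing sequence of positive numbers $a_k$ tending to zero. Our counterexamples can have any marginal density of the following kind.

**Condition 3($s$). (marginal density of the counterexamples)**
The density $f$ satisfies Condition 1 and $\|f\|_{(s)}<\infty$. If $s<4$, then $f(0)>0$. If $s>4$, then $\liminf_{x\to\infty}x^3f(x)>0$.

The density $f(x)=(1+x)^{-2}$ qualifies for every $s$.

**Theorem 3. (necessity of the mixing conditions)**
*Let $(a_k)$ be a mixing rate.*

*(i) Let $s\ge0$, $s\ne4$, and let $f$ satisfy Condition 3($s$). If $\limsup_kk^{\beta_s}a_k>0$, there is a stationary process with marginal density $f$, with $\sup_k\|g_k\|_{(s)}<\infty$ and with $\alpha(k)\le a_k$ for all $k\geq1$, such that for every bandwidth sequence*
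$$\limsup_{n\to\infty}n^{4/5}\mathrm{MISE}>R.$$
*If $\limsup_kk^{\beta_s}a_k=\infty$, the process can be chosen so that the left side is infinite for every bandwidth sequence.*

*(ii) Let $f$ satisfy Condition 1 with $f(0)>0$. If $\sum_ka_k^{1/2}=\infty$, there is a stationary process with marginal density $f$, with bivariate densities and with $\alpha(k)\le a_k$ for all $k\geq1$, such that $\limsup_nn^{4/5}\mathrm{MISE}=\infty$ for every bandwidth sequence.*

For $s\ne4$, consider all processes that satisfy Conditions 1 and 2($s$) and $\alpha(k)\le a_k$. Theorems 1 and 3 give two equivalences.

- The expansion (2) holds for all of them if and only if $a_k=o(k^{-\beta_s})$.
- The rate $n^{-4/5}$ is attainable for all of them if and only if $a_k=O(k^{-\beta_s})$.

For $s=4$ we do not decide whether $o(1/k)$ is necessary, but the exponent $1$ cannot be lowered. Given $\beta<1$, apply part (i) with $a_k=k^{-\beta}$ and some $s'>4$ such that $\beta_{s'}>\beta$. The resulting process satisfies Condition 2(4).

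Informally, the value $6/5$ arises as follows. The Lipschitz condition allows an episode of probability of order $b^3$ during which the whole sample lies in $[b,2b]$. The integrated squared error is then of order $1/b$, so the episode contributes $b^2$ to the MISE. At $b=b^*$ this is the order of the MISE itself, and $b^3$ is of order $n^{-6/5}$.

The last theorem gives the cost of slower mixing.

**Theorem 4. (optimal rate below the threshold)**
*Let $s\ge1$, $0<\beta\le\beta_s$, $\gamma>0$ and $\nu=\beta/\beta_s$.*

*(i) Under Conditions 1 and 2($s$) and $\alpha(k)\le\gamma k^{-\beta}$, the bandwidth $b=n^{-2\nu/5}$ gives $\mathrm{MISE}=O(n^{-4\nu/5})$.*

*(ii) If $s\ne4$ and $f$ satisfies Condition 3($s$), there is a process as in (i) with marginal density $f$ such that $\liminf_nn^{4\nu/5}\mathrm{MISE}>0$ for every bandwidth sequence.*

In the Lipschitz case, the best rate that can be guaranteed for $\beta\le6/5$ is thus $n^{-2\beta/3}$, and it is reached with $b=n^{-\beta/3}$.

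For $1<\beta<6/5$ this loss is caused by the kernel. The local linear estimator, with a bounded compactly supported kernel and bandwidth $h$, has integrated squared bias $O(h^4)$ when $f''\in L^2$. By Lemma 1 below, its integrated variance is $O((nh)^{-1})$ whenever $\sum_k\alpha(k)<\infty$. With $f(x)=(1+x)^{-2}$, it therefore attains $n^{-4/5}$ on the processes of Theorem 4(ii), while the gamma kernel estimator does not.

## 5 Conclusion

For marginal densities with $\int x^2f''^2<\infty$, the amount of dependence that the gamma kernel estimator tolerates is set by the smoothness of the bivariate densities. In the Lipschitz setting of Bouezmarni and Rombouts, the exact mixing rate is $o(k^{-6/5})$. For $s<4$ the counterexamples act near the origin, and for $s>4$ they act in the right tail.

Three questions remain open. The first is the exact condition at $s=4$. The second is whether the exponent for $s>4$ can be lowered when the marginal density has light tails. The third is whether the same thresholds apply to data-driven bandwidths.

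## Appendix

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ applied to functions refer to $L^2(0,\infty)$. The letters $C$ and $c$ denote positive constants that do not depend on $n,b,k$ or on the arguments of the kernel. We put
$$T_bh(x)=\int_0^\infty K_{x,b}(t)h(t)\,dt,\qquad \Lambda_b(t,u)=\int_0^\infty K_{x,b}(t)K_{x,b}(u)\,dx,$$
so that $E\hat f=T_bf$. We write $G$ for a random variable with density $K_{x,b}$. For $x\ge2b$ it has mean $x$ and variance $bx$.

### Auxiliary results

**Lemma 1. (Dehling and Philipp, 1982)**
*There is an absolute constant $C$ with the following property. If $\xi$ and $\zeta$ are random elements of a separable Hilbert space with norms at most $M$, and $\alpha$ is the mixing coefficient between $\sigma(\xi)$ and $\sigma(\zeta)$, then*
$$|E\langle\xi,\zeta\rangle-\langle E\xi,E\zeta\rangle|\le C\alpha M^2.$$

This also follows from Grothendieck's inequality. For finitely valued variables with atoms $F_i$ and $F_j'$, the bilinear form with matrix $P(F_i\cap F'_j)-P(F_i)P(F'_j)$ is at most $4\alpha$ on vectors of signs. The general case follows by approximation.

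**Lemma 2.** *For all $x\geq0$ and $t,b>0$,*
$$K_{x,b}(t)\le\frac C{\sqrt{b\,(b+\max(x,t))}}\exp\Big\{-\frac{(\sqrt x-\sqrt t)^2}{8b}\Big\}.\tag{3}$$
*Consequently, for $\delta\ge0$ and $h\in L^2$,*
$$\int_0^\infty K_{x,b}(t)\,dx\le C,\qquad\|T_bh\|\le C\|h\|,\qquad\int_\delta^\infty K_{x,b}(t)^2dx\le\frac C{\sqrt{b\,(b+\max(\delta,t))}}.\tag{4}$$

*Proof.* Put $u=t/b$, $y=x/b$ and $d=|\sqrt\rho-\sqrt u|$. By Stirling's formula,
$$bK_{x,b}(t)=\frac1u\sqrt{\frac\rho{2\pi}}\;e^{-H-\vartheta},\qquad H=\rho\log\frac\rho u-\rho+u,\qquad0<\vartheta<\frac1{12\rho}.\tag{5}$$
The inequality $\log z\le z-1$ at $z=\sqrt{u/\rho}$ gives $H\ge d^2$. If $u\ge1$, then $\sqrt\rho\le\sqrt u(1+d)$. If $u<1$, then $bK_{x,b}(t)\le1/\Gamma(\rho)\le Ce^{-\rho}$ and $d^2\le\rho$, because $\rho\ge1$. In both cases
$$bK_{x,b}(t)\le C(1+u)^{-1/2}e^{-d^2/2}.$$
Let $d_1=|\sqrt y-\sqrt u|$. Since $y\le\rho\le y+1$, we have $d_1\le d+1$, and so $d^2/2\ge d_1^2/4-1/2$. Also $(1+y)^{1/2}\le(1+u)^{1/2}(1+d_1)$. This proves (3).

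Substituting $x=v^2$ shows that the exponential in (3) has integral at most $C\sqrt b(\sqrt t+\sqrt b)$. This gives the first bound in (4). The second follows by integrating $(T_bh)^2\le T_b(h^2)$. For the third, bound one factor by (3) and integrate the other. ∎

**Lemma 3.** *Let $Y$ and $Y'$ both have the bounded density $f$, with any joint law. As $b\to0$,*
$$b^{1/2}E\Lambda_b(Y,Y')\to\frac1{2\sqrt\pi}E\big[Y^{-1/2}\mathbf 1\{Y=Y'\}\big].$$

*Proof.* By (4) and the Cauchy–Schwarz inequality, $b^{1/2}\Lambda_b(t,u)\le C(t^{-1/2}+u^{-1/2})$. Since $EY^{-1/2}<\infty$, it is enough to find the pointwise limit.

Let $t\ne u$. For every $x$, one of $|\sqrt x-\sqrt t|$ and $|\sqrt x-\sqrt u|$ is at least $|\sqrt t-\sqrt u|/2$. Hence (3) and (4) give
$$\Lambda_b(t,u)\le Cb^{-1}\exp\{-(\sqrt t-\sqrt u)^2/(32b)\}\to0.$$

For the diagonal, fix $t$ and substitute $x=t+z\sqrt{bt}$. In (5) we have $H\to z^2/2$, so
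$$\sqrt{bt}\,K_{x,b}(t)\to(2\pi)^{-1/2}e^{-z^2/2}.$$
For $b\le t$, (3) bounds the left side by $C\exp\{-z^2/(32(1+|z|))\}$. Dominated convergence gives $b^{1/2}\Lambda_b(t,t)\to(2\sqrt{\pi t})^{-1}$. ∎

**Lemma 4.** *Under Condition 1, $f$ extends to a bounded continuous function on $[0,\infty)$, $B>0$, $V<\infty$, and $\|T_bf-f\|^2=Bb^2(1+o(1))$ as $b\to0$.*

*Proof.* Let $h_0(t)=tf''(t)$, so that $\|h_0\|^2=4B$. By Cauchy–Schwarz, $f''$ is integrable at infinity. Thus $f'$ has a limit there, which is zero because $f$ is a density. Hence $f'(x)=-\int_x^\infty h_0(t)t^{-1}dt$, and Hardy's inequality gives $\|f'\|\le2\|h_0\|$. So $f$ is uniformly continuous. Being integrable, it is bounded, and $V<\infty$. Also $B>0$, since a density cannot be constant.

*The region $x<2b$.* Here $\rho\le2$, so we can couple $G\le bG_2$, where $G_2$ is gamma with shape 2 and scale 1. By Cauchy–Schwarz,
$$|T_bf(x)-f(x)|^2\le b\,E\Big[(G_2+2)\int_0^{b(G_2+2)}f'^2\Big]=o(b)$$
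uniformly in $x$. This region contributes $o(b^2)$.

*The region $x\ge2b$.* Define $W(x,t)=E(G-t)_+$ for $t>x$, and $W(x,t)=E(t-G)_+$ for $t\le x$. Then $\int W(x,t)\,dt=bx/2$. The classical identity $\partial_t\{btK_{x,b}(t)\}=(x-t)K_{x,b}(t)$ gives
$$E[(G-x)\mathbf 1\{G>t\}]=E[(x-G)\mathbf 1\{G<t\}]=btK_{x,b}(t).$$
Hence $0\le W(x,t)\le btK_{x,b}(t)$. By Taylor's formula, $T_bf(x)-f(x)=b\,S_bh_0(x)$, where
$$S_bh(x)=\mathbf 1\{x\ge2b\}\int_0^\infty\frac{W(x,t)}{bt}h(t)\,dt.$$
Since $|S_bh|\le T_b|h|$, the operators $S_b$ are uniformly bounded on $L^2$.

Let $h$ be continuous with compact support in $(0,\infty)$. The probability density $2W(x,\cdot)/(bx)$ is at most $2tK_{x,b}(t)/x$, so it concentrates at $x$ as $b\to0$. Therefore $S_bh(x)\to h(x)/2$. For $x\geq 2b$, Chebyshev's inequality gives $P(G\le x/2)\le4b/x$, so $|S_bh(x)|\le C_h/(1+x)$ for $b\le1$. It follows that $S_bh\to h/2$ in $L^2$. By density and uniform boundedness, the same holds for $h_0$. Finally, $\|h_0/2\|^2=B$. ∎

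We now collect the consequences used in Theorems 1 and 2. Let
$$c_k=\int_0^\infty\operatorname{cov}(K_{x,b}(X_0),K_{x,b}(X_k))\,dx=E\Lambda_b(X_0,X_k)-\|T_bf\|^2.$$
By stationarity,
$$\mathrm{MISE}=\|T_bf-f\|^2+\frac{c_0}n+\frac2n\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)c_k.\tag{6}$$
Since $\|T_bf\|\le C$, Lemma 3 shows that for each $k\ge0$,
$$b^{1/2}c_k\to\frac1{2\sqrt\pi}E\big[X_0^{-1/2}\mathbf 1\{X_0=X_k\}\big].\tag{7}$$
For $k=0$ the limit is $V$. With Lemma 4, the first two terms of (6) therefore add up to $A_n(b)(1+o(1))$.

Next, apply Lemma 1 to the functions $x\mapsto K_{x,b}(X_i)\mathbf 1\{x>\delta\}$, $i=0,k$. By (4), for $k\geq1$ and $\delta\ge0$,
$$\Big|\int_\delta^\infty\operatorname{cov}(K_{x,b}(X_0),K_{x,b}(X_k))\,dx\Big|\le\frac{C\alpha(k)}{\sqrt{b(b+\delta)}}.\tag{8}$$
Taking $\delta=0$ gives $|c_k|\le C\alpha(k)/b$. In particular $c_k=0$ if $\alpha(k)=0$, so we may assume $\alpha(k)>0$ when bounding $c_k$.

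### Proof of Theorem 1

*Step 1: the covariance on $(0,\delta]$.* Choose a bounded function $\kappa$ supported on $[0,1]$ with $\int\kappa=1$ and $\int v^j\kappa(v)\,dv=0$ for $1\le j\le m$. For $w>0$, put $\kappa_w=w^{-1}\kappa(\cdot/w)$ and
$$\tilde g_k(y,z)=\iint\kappa_w(t-y)\kappa_w(u-z)g_k(t,u)\,dt\,du.$$
Taylor's formula of order $m$ and Condition 2($s$) give $|\tilde g_k-g_k|\le Cw^s$ on $(0,\infty)^2$. Each $K_{x,b}$ is a probability density. So replacing $g_k$ by $\tilde g_k$ in
$$\int_0^\delta\operatorname{cov}(K_{x,b}(X_0),K_{x,b}(X_k))\,dx=\int_0^\delta\!\!\iint K_{x,b}(y)K_{x,b}(z)g_k(y,z)\,dy\,dz\,dx$$
changes this integral by at most $C\delta w^s$.

Define $\Psi(t)=\mathbf 1_{(0,\delta]}\,T_b[\kappa_w(t-\cdot)]$, an element of $L^2(0,\infty)$. By Fubini's theorem, the integral after the replacement equals
$$\iint\langle\Psi(t),\Psi(u)\rangle g_k(t,u)\,dt\,du=E\langle\Psi(X_0),\Psi(X_k)\rangle-\|E\Psi(X_0)\|^2.$$
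By (4), $\|\Psi(t)\|^2\le C/w$ for all $t$. Lemma 1 therefore bounds this expression by $C\alpha(k)/w$ in absolute value. Together with (8), we obtain for all $\delta,w>0$
$$|c_k|\le C\Big\{\frac{\alpha(k)}{\sqrt{b\delta}}+\frac{\alpha(k)}w+\delta w^s\Big\}.$$
Take $w=\sqrt{b\delta}$, and choose $\delta$ so that $\delta^{(3+s)/2}b^{(1+s)/2}=\alpha(k)$. All three terms then equal $\alpha(k)^\theta b^{\theta-1}$. Combined with $|c_k|\le C\alpha(k)/b$ and (6), this proves (1).

*Step 2: summation for $s\le1$.* Write $\Sigma$ for the sum in (1), and assume $\alpha(k)=o(k^{-\beta_s})$. Here $\beta_s>1$. Also $\beta_s\theta<1$, because $2(2+s)^2<(3+2s)(3+s)$. Splitting the sum at $N=b^{-(3+2s)/2}$ gives
$$\Sigma\le b^{\theta-1}\sum_{k\le N}\alpha(k)^\theta+b^{-1}\sum_{k>N}\alpha(k)=o(b^{\theta-1}N^{1-\beta_s\theta})+o(b^{-1}N^{1-\beta_s}).$$
Since $N^{-\beta_s}=b^{2+s}$ and $(3+s)\theta=2+s$, both terms are $o(b^{-1/2})$.

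*Step 3: summation for $s\ge1$.* Let $\tau=(1+s)/(15+5s)$, which lies in $(0,1)$. Then $1-\beta_s\theta=\tau$ and $\theta-1/2=5\tau/2$. Hence
$$\frac\Sigma n\le\frac{b^{\theta-1}}n\sum_{k<n}\alpha(k)^\theta=o\big(n^{-1}b^{-1/2}(nb^{5/2})^\tau\big)=o(n^{-1}b^{-1/2}+b^2),$$
where we used $z^\tau\le1+z$.

This proves (2). The last assertion follows from Steps 2 and 3 with $O$ in place of $o$. ∎

### Proof of Theorem 2

By (3),
$$\operatorname{var}K_{x,b}(X_0)\le C(bx)^{-1/2}T_bf(x)\le C(bx)^{-1/2}.$$
We use this and the Cauchy–Schwarz inequality on $(0,\delta]$, and (8) on $(\delta,\infty)$, to get
$$b^{1/2}|c_k|\le C\{\delta^{1/2}+\alpha(k)\delta^{-1/2}\}.$$
With $\delta=\alpha(k)$, this reads $b^{1/2}|c_k|\le C\alpha(k)^{1/2}$, a summable bound. By (7) and dominated convergence, $V_*$ is finite and
$$2b^{1/2}\sum_{k=1}^{n-1}(1-k/n)c_k\to V_*-V.$$
The result follows from (6). ∎

### Construction of the counterexamples

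Fix an infinitely differentiable probability density $\varphi$ on $\mathbb R$, supported in $[0,1]$, with $\varphi\ge1$ on $[1/4,3/4]$. Put
$$c_*=\min\{1/2,\ 1/(8\|\varphi'\|_\infty^2)\},\qquad w_*=\min\{1,\ 1/(16\|f\|_\infty)\}.$$

**Lemma 5.** *Let $f$ satisfy Condition 1. Let $\delta_r,w_r,P_r>0$ and integers $L_r\ge1$ be given for $r\geq1$. Suppose that the intervals $(\delta_r,2\delta_r)$ are disjoint and that*
$$w_r\le\min(\delta_r,w_*),\qquad\sum_rP_r\le\tfrac12,\qquad\|\varphi\|_\infty P_r/\delta_r\le f\ \text{ on }[\delta_r,2\delta_r].$$
*Then there is a stationary process with marginal density $f$ and with bivariate densities that has the following properties.*

*(a) $\alpha(k)\le\sum_{r:L_r>k}P_r$ for all $k\geq1$.*

*(b) For every bandwidth sequence,*
$$\mathrm{MISE}\ge(1+o(1))A_n(b)+\frac1{1024\,n}\sum_r\frac{P_rL_r}{w_r}\,\mathbf 1\Big\{2L_r\le n,\ b\le c_*\frac{w_r^2}{\delta_r}\Big\}.$$

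*(c) If $\|f\|_{(s)}<\infty$ and $P_r\le\delta_rw_r^{1+s}$ for all $r$, then $\sup_k\|g_k\|_{(s)}<\infty$.*

*Proof.* Place $\lfloor\delta_r/w_r\rfloor$ adjacent cells of length $w_r$ in $[\delta_r,2\delta_r]$. Give each of them the duration $L_r$ and the weight $P_rw_r/\delta_r$. The weights of these cells add up to a number in $[P_r/2,P_r]$.

Enumerate all the cells by $j=1,2,\dots$. Cell $j$ is $[x_j,x_j+v_j]$, with duration $D_j$ and weight $p_j$. Put
$$\varphi_j(t)=v_j^{-1}\varphi((t-x_j)/v_j),\qquad q_j=p_j/D_j.$$

Let $\varepsilon=(\varepsilon_{j,h})_{j\ge1,h\in\mathbb Z}$ be independent Bernoulli variables with $P(\varepsilon_{j,h}=1)=q_j$. Call cell $j$ *active* at time $i$ if $\varepsilon_{j,h}=1$ for some $h$ with $h\le i<h+D_j$. This has probability at most $p_j$, so almost surely only finitely many cells are active. Let $Z_i$ be the largest active cell, with $Z_i=0$ if there is none.

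Put $\pi_j=P(Z_0=j)$. Then $\pi_0\ge1/2$, and $\pi_j\le p_j$ for $j\ge1$. The cells have disjoint interiors and $p_j\varphi_j\le f$, so
$$\varphi_0=\pi_0^{-1}\Big(f-\sum_{j\ge1}\pi_j\varphi_j\Big)$$
is a probability density. Let $X_i$ be the quantile function of $\varphi_{Z_i}$ evaluated at $U_i$, where the $U_i$ are independent uniform variables, independent of $\varepsilon$. The process is stationary with marginal density $f$. Given $\varepsilon$, the $X_i$ are independent with densities $\varphi_{Z_i}$.

*(a)* Define $X_i^*$ in the same way, after setting $\varepsilon_{j,h}=0$ for all $h\le0$. Then $(X_i^*)_{i\ge k}$ is independent of $(X_i)_{i\le0}$. It coincides with $(X_i)_{i\ge k}$ unless $\varepsilon_{j,h}=1$ for some $j$ and some $h$ with $k-D_j<h\le0$. That event has probability at most
$$\sum_jq_j(D_j-k)_+\le\sum_{r:L_r>k}P_r.$$
Let $F$ be an event in the past, let $F'$ be an event determined by $(X_i)_{i\ge k}$, and let $F^*$ be the corresponding event for $X^*$. Then
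$$|\operatorname{cov}(\mathbf 1_F,\mathbf 1_{F'})|=|\operatorname{cov}(\mathbf 1_F,\mathbf 1_{F'}-\mathbf 1_{F^*})|\le P(F'\triangle F^*),$$
which proves (a).

*(b)* Put $\mu_j=T_b\varphi_j$ and
$$Y(x)=E[\hat f(x)\mid\varepsilon]=\frac1n\sum_{i=1}^n\mu_{Z_i}(x).$$
Then $\operatorname{var}\hat f(x)=E\operatorname{var}(\hat f(x)\mid\varepsilon)+\operatorname{var}Y(x)$.

Let $X_0'$ be a conditionally independent copy of $X_0$ given $\varepsilon$. Since $P(X_0=X_0')=0$, Lemma 3 gives
$$\int_0^\infty E\operatorname{var}(\hat f(x)\mid\varepsilon)\,dx=\frac{E\Lambda_b(X_0,X_0)-E\Lambda_b(X_0,X_0')}n=(V+o(1))n^{-1}b^{-1/2}.$$
With Lemma 4, this accounts for the term $(1+o(1))A_n(b)$.

The standardized $\varepsilon_{j,h}$ are orthonormal, so Bessel's inequality gives
$$\operatorname{var}Y(x)\ge\sum_{j,h}q_j(1-q_j)\Delta_{j,h}(x)^2,$$
where
$$\Delta_{j,h}(x)=E[Y(x)\mid\varepsilon_{j,h}=1]-E[Y(x)\mid\varepsilon_{j,h}=0].$$
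Fix $r$ with $2L_r\le n$ and $b\le c_*w_r^2/\delta_r$. Let $j$ be one of its cells, and let $x$ lie in the middle half of that cell. Then $2b\le x\le2\delta_r$, so
$$\mu_j(x)\ge\varphi_j(x)-\|\varphi_j'\|_\infty E|G-x|\ge\frac1{w_r}-\frac{\|\varphi'\|_\infty\sqrt{2b\delta_r}}{w_r^2}\ge\frac1{2w_r}.$$

Let $1\le h\le n-L_r+1$. There are at least $n/2$ such $h$. The variable $\varepsilon_{j,h}$ affects $Z_i$ only for the $L_r$ times $h\le i<h+L_r$, all of which lie in $\{1,\dots,n\}$. At such a time, given $\varepsilon_{j,h}=1$, we have $Z_i=j$ unless a larger cell is active, which has probability at most $1/2$. Hence
$$E[\mu_{Z_i}(x)\mid\varepsilon_{j,h}=1]\ge\frac1{4w_r}.$$
On the other hand,
$$E[\mu_{Z_i}(x)\mid\varepsilon_{j,h}=0]\le\frac{T_bf(x)}{1-q_j}\le2\|f\|_\infty\le\frac1{8w_r}.$$
Thus $\Delta_{j,h}(x)\ge L_r/(8nw_r)$. Summing over $h$ and integrating over the middle half of the cell, we find that cell $j$ contributes at least
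$$\frac n2\cdot\frac{q_j}2\cdot\frac{L_r^2}{64n^2w_r^2}\cdot\frac{w_r}2=\frac{p_jL_r}{512\,nw_r}.$$
Summing over the cells proves (b).

*(c)* Now $p_j\le v_j^{2+s}$. We have
$$f_k(t,u)=\sum_{j,j'\ge0}\pi_{jj'}\varphi_j(t)\varphi_{j'}(u),\qquad\pi_{jj'}=P(Z_0=j,Z_k=j').$$
Let $j,j'\ge1$ and $v=\min(v_j,v_{j'})\le1$. Then $\pi_{jj'}\le\min(p_j,p_{j'})\le v^{2+s}$. So the derivatives of order $d\le m+1$ of the corresponding term are bounded by $Cv^{s-d}$. In particular, those of order at most $m$ are bounded by $C$. Those of order $m$ have increments at most
$$Cv^{s-m}\min(1,\|\xi-\xi'\|/v)\le C\|\xi-\xi'\|^{s-m}.$$
These terms are smooth, and they are supported on a locally finite family of rectangles in $(0,\infty)^2$ with disjoint interiors. At any point, at most one of them has a nonzero value or derivative. Hence their sum has $\|\cdot\|_{(s)}$ norm bounded uniformly in $k$.

The same argument gives a uniform bound on $\|\sum_{j\ge1}e_j\varphi_j\|_{(s)}$ whenever $0\le e_j\le p_j$. It applies with $e_j=\pi_j$, $\pi_{0j}$ or $\pi_{j0}$, and the first choice shows that $\|\varphi_0\|_{(s)}<\infty$. The remaining terms of $g_k=f_k-f\otimes f$ are
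$$\pi_{00}\,\varphi_0\otimes\varphi_0,\qquad\varphi_0\otimes\sum_{j\ge1}\pi_{0j}\varphi_j,\qquad\Big(\sum_{j\ge1}\pi_{j0}\varphi_j\Big)\otimes\varphi_0,\qquad-f\otimes f.$$
By the Leibniz rule, their norms are uniformly bounded too. ∎

### Proof of Theorem 3

*Part (i).* Since $s\ne4$, we have $\beta_s\ne1$. Fix $Q>1$ with $Q^{\beta_s}\ge2$ and $Q^{2|1-\beta_s|}\ge2$. Let $(L_r)$ be any increasing sequence of integers such that the numbers $\ell_r=a_{L_r}^{-1/\beta_s}$ satisfy $\ell_{r+1}\ge Q\ell_r$, with $\ell_1$ large. For a small $\eta\in(0,1/2]$, set
$$\delta_r=\ell_r^{2(1-\beta_s)},\qquad w_r=\ell_r^{(\beta_s-2)/(1+s)},\qquad P_r=\eta a_{L_r}=\eta\delta_rw_r^{1+s}.$$
Also put $\bar b_r=w_r^2/\delta_r$ and $\lambda_r=L_r/\ell_r$. Substituting the value of $\beta_s$ gives
$$w_r=\delta_r=\bar b_r=\ell_r^{-2/(3+2s)}\quad\text{if }s\le1,$$
$$w_r=\ell_r^{-6/(10+5s)},\qquad\delta_r=\ell_r^{(2s-8)/(10+5s)},\qquad\bar b_r=\ell_r^{-2/5}\quad\text{if }s\ge1.$$
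In both cases $w_r\le\delta_r$, $w_r\to0$ and $\bar b_r^{-5/2}\ge\ell_r$. Moreover,
$$\frac{P_rL_r}{w_r}=\frac{\eta\lambda_r\delta_r^{1/2}}{w_r}=\eta\lambda_r\bar b_r^{-1/2}.$$

We check the hypotheses of Lemma 5. By the choice of $Q$, the intervals $(\delta_r,2\delta_r)$ are disjoint and $P_{r+1}\le P_r/2$. For $\ell_1$ large, $w_r\le w_*$ and $\sum_rP_r\le1/2$. It remains to verify that $\eta\|\varphi\|_\infty w_r^{1+s}\le f$ on $[\delta_r,2\delta_r]$, for $\ell_1$ large and $\eta$ small.

- If $s<4$, this holds because $\delta_r\to0$ and $f(0)>0$.
- If $s>4$, then $\delta_r\to\infty$, and $w_r^{1+s}=\ell_r^{\beta_s-2}\le\delta_r^{-3}$ because $\beta_s\ge4/5$. The tail assumption in Condition 3($s$) gives the claim.

Take the process of Lemma 5. By (c), $\sup_k\|g_k\|_{(s)}<\infty$. If $r$ is the first index with $L_r>k$, then (a) gives $\alpha(k)\le2\eta a_{L_r}\le a_k$.

Now apply (b). We always have $A_n(b)\ge Rn^{-4/5}$, and $A_n(b)\ge Bc_*^2\bar b_r^2$ when $b>c_*\bar b_r$. Hence, for every bandwidth sequence and all $r$ with $2L_r\le n$,
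$$\mathrm{MISE}\ge(1+o(1))\min\Big\{Rn^{-4/5}+\frac{\eta\lambda_r}{1024\,n\,\bar b_r^{1/2}},\ \ Bc_*^2\bar b_r^2\Big\},\tag{9}$$
where the $o(1)$ term does not depend on $r$.

Since $\lambda_r^{\beta_s}=L_r^{\beta_s}a_{L_r}$, we can choose the $L_r$ so that
$$\lambda_r\to\lambda=\big(\limsup_kk^{\beta_s}a_k\big)^{1/\beta_s}\in(0,\infty].$$
For a constant $M\ge2$, let $n_r=\lceil M\lambda_r\bar b_r^{-5/2}\rceil$. Then $n_r\ge2\lambda_r\ell_r=2L_r$, and (9) gives along $n=n_r$
$$n^{4/5}\mathrm{MISE}\ge(1+o(1))\min\Big\{R+\frac{\eta\lambda_r^{4/5}}{1024\,M^{1/5}},\ \ Bc_*^2(M\lambda_r)^{4/5}\Big\}.$$
If $\lambda<\infty$, the limit of the right side exceeds $R$ once $M$ is large. If $\lambda=\infty$, the right side tends to infinity.

*Part (ii).* For $r\ge r_0$, put
$$\delta_r=2^{-r},\qquad P_r=\eta\delta_r,\qquad L_r=\#\{k\geq1:a_k\ge\delta_r\}.$$
Take $r_0\geq1$ so large that $L_{r_0}\ge1$, $\delta_{r_0}\le w_*$, and $f\ge f(0)/2$ on $[0,2\delta_{r_0}]$. Take $\eta\le1/2$ with $\eta\|\varphi\|_\infty\le f(0)/2$. We have
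$$\sum_rL_r\delta_r^{1/2}=\sum_k\ \sum_{r\ge r_0:\,\delta_r\le a_k}\delta_r^{1/2}\ge\sum_{k:\,a_k\le\delta_{r_0}}(a_k/2)^{1/2}=\infty.$$
So the indices $r$ can be divided into consecutive finite groups $J_1,J_2,\dots$ with
$$\sigma_i=\sum_{r\in J_i}L_r\delta_r^{1/2}\ge i.$$
Choose $\bar b_i>0$ so small that $\bar b_i\le\delta_r$ and $\bar b_i^{-5/2}\ge2L_r$ for all $r\in J_i$. Set $w_r=(\bar b_i\delta_r)^{1/2}$ for $r\in J_i$.

The hypotheses of Lemma 5 hold. Since $L_r>k$ implies $\delta_r\le a_k$, part (a) gives $\alpha(k)\le2\eta a_k\le a_k$.

Let $n=n_i=\lceil\sigma_i\bar b_i^{-5/2}\rceil$. If $b\le c_*\bar b_i$, every $r\in J_i$ counts in the sum in (b), and together they contribute
$$\frac{\eta\sigma_i\bar b_i^{-1/2}}{1024\,n_i}\ge c\,\bar b_i^2.$$
If $b>c_*\bar b_i$, then $A_n(b)\ge Bc_*^2\bar b_i^2$. In either case, for large $i$,
$$n_i^{4/5}\mathrm{MISE}\ge c\,n_i^{4/5}\bar b_i^2\ge c\,\sigma_i^{4/5}\to\infty.\qquad∎$$

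### Proof of Theorem 4

*Part (i).* With $b=n^{-2\nu/5}$ we have $b^2=n^{-4\nu/5}$. Since $\nu\le1$, we also have $n^{-1}b^{-1/2}\le n^{-4\nu/5}$. Because $\beta\theta\le\beta_s\theta<1$, the last term of (1) is $O(n^{-\beta\theta}b^{\theta-1})$. The exponent of $n$ in this bound is
$$-\nu\,\frac{14+4s}{5(3+s)}+\frac{2\nu}{5(3+s)}=-\frac{4\nu}5.$$

*Part (ii).* Use the construction in the proof of Theorem 3(i), with $a_k=\gamma k^{-\beta}$ and $L_r=Q_0^{\,r+r_0}$. Here $Q_0$ is an integer with $Q_0^\nu\ge Q$, and $r_0$ is large. Then $\ell_r=\gamma^{-1/\beta_s}L_r^\nu$ meets the requirements of that construction, so (9) holds with $\bar b_r=\ell_r^{-2/5}$.

For each large $n$, choose $r$ with $2L_r\le n<2Q_0L_r$. Then
$$\frac{\lambda_r}{n\,\bar b_r^{1/2}}=\frac{L_r}n\,\ell_r^{-4/5}\ge\frac{\ell_r^{-4/5}}{2Q_0},\qquad\bar b_r^2=\ell_r^{-4/5}\ge c\,n^{-4\nu/5}.$$
Both entries of the minimum in (9) are therefore at least $c\,n^{-4\nu/5}$. ∎
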